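\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Fast convergence of the perturbed gradient flow\\ under arbitrary conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gradient flow with multiplicative noise of size $\ve$, conditioned to reach a prescribed target before it leaves a bounded region. The target is arbitrary; for instance, it may surround a local minimizer that is reached only with exponentially small probability. We prove that the expected time is $O(\ln(\ve^{-1}))$, uniformly over all starting points and targets, if and only if every critical point in the region is a nondegenerate saddle. The worst expected time spent near such a saddle is asymptotic to $(2/\mu)\ln(\ve^{-1})$, where $\mu$ is the smallest absolute value of a Hessian eigenvalue. For every other landscape the worst expected time is at least of order $\ve^{-1/2}$. For all real analytic potentials with degenerate strict saddles we find its exact order $\ve^{-1+1/m}$, where $m$ is the \L ojasiewicz exponent of the gradient, and $m=\infty$ if the saddles are not isolated. On a Morse landscape, the diffusion model of stochastic gradient descent therefore converges fast whichever minimizer it is conditioned to select.
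\end{abstract}

\section{Introduction}

\subsection{The problem and the main results}

Let $S^t$ be the flow of $-\nabla F$ on $\R^n$, and consider its random perturbation
\begin{equation}\label{Eq:SDE}
dY_t=-\nabla F(Y_t)\,dt+\ve\sigma(Y_t)\,dW_t\ ,\qquad Y_0=x\ .
\end{equation}
We assume that $F$ and $\sigma$ are smooth, that $\nabla F$ and $\sigma$ are bounded together with all their derivatives, and that $a=\sigma\sigma^T$ is uniformly positive definite. We abbreviate
$$L=\ln(\ve^{-1})\ .$$

Yang, Hu and Li \cite{YHL} showed that this process gets past saddle points quickly. They take a Morse function with a ``strong saddle'' property and smoothly linearizable saddles, $k$ of which lie in the basin of a local minimizer $x^*$. They bound the expected time to come near $x^*$, conditioned on getting there, by $(k/\gamma_1+o(1))L$. Here $-\gamma_1$ is an upper bound for the lowest Hessian eigenvalue at each saddle.

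The event on which they condition has probability close to one. A nonconvex landscape, however, has many minimizers, and from a given point most of them are typically reached with probability of order $e^{-C/\ve^2}$. These runs matter, since every transition from one basin to another is such a run. Unconditional estimates say little about them: a tail bound $e^{-ct}$, divided by $e^{-C/\ve^2}$, only gives a time of order $\ve^{-2}$. We ask when fast convergence survives \emph{every} conditioning, and what replaces it when it does not.

Let $D\subset\R^n$ be a bounded connected open set with smooth boundary. We suppose that
$$Z=\{x\in\overline D:\nabla F(x)=0\}$$
is nonempty and does not meet $\partial D$. The basic example is a large sublevel set of $F$ from which small closed neighborhoods of the local minimizers have been removed. The process is stopped at the exit time $\tau$ from $D$, so the global bounds on the coefficients are no restriction. For a closed target set $\Gamma\subset\overline D$ put
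$$\zeta=\inf\{t\ge0:Y_t\in\Gamma\}\ ,\qquad h(x)=\PP_x(\zeta\le\tau)\ ,\qquad \Q_x=\PP_x(\,\cdot\mid\zeta\le\tau)\ .$$
For a Borel set $U\subset D$ define
\begin{equation}\label{Eq:M}
M_\ve(U)=\sup_{\Gamma,\,x}\ \E^{\Q}_x\int_0^\zeta\mathbf 1_U(Y_t)\,dt\ ,\qquad M_\ve=M_\ve(D)=\sup_{\Gamma,\,x}\E_x^{\Q}\zeta\ .
\end{equation}
The supremum is over all closed $\Gamma\subset\overline D$ and all $x\in D$ with $h(x)>0$. The choice $\Gamma=\partial D$ gives the unconditioned exit time. The boundary of the neighborhood of one minimizer, with $x$ next to the neighborhood of another, gives a transition path. By the Markov property, $\Q_x(\zeta>2jM_\ve)\le2^{-j}$, so $M_\ve$ also controls the tails. Theorem \ref{Thm:Main} can be summarized as follows, with the terms defined in Section 1.2.

\paragraph{Main Result.}
\textit{(a) $M_\ve=O(L)$ if and only if every point of $Z$ is a strong saddle. In that case the worst expected time spent near the saddle $O_i$ is $(2/\mu_i)L+O(\ln L)$, where $\mu_i$ is the smallest absolute value of an eigenvalue of $\nabla^2F(O_i)$. The expected time spent elsewhere is bounded.}

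\textit{(b) In every other case $M_\ve\ge c\,\ve^{-1/2}$.}

\textit{(c) If $F$ is real analytic near $Z$, and all points of $Z$ are strict saddles but not all are strong, then $M_\ve\asymp\ve^{-1+1/m}$, where $m\in[2,\infty]$ is the flatness exponent of $F$.}

\medskip

The exponent in (c) has a simple explanation. To reach an unlikely target, the process may have to travel along a flat direction of a saddle. Meanwhile the unstable direction removes it at a rate of order one. A journey of length $\ell$ in time $t$ then has probability about $\exp(-ct-c\ell^2/(\ve^2t))$, and the best compromise is $t\approx\ell/\ve$. The flat stretch $\{|\nabla F|\le\ve\}$ has length $\ell\approx\ve^{1/m}$. The main work is to show that no target, however it is shaped, can force a longer delay.

In case (a) we locate the constant for the total time between $\max_i2/\mu_i$ and $\sum_i2/\mu_i$. We do not compute it for each landscape. Proposition \ref{Prop:Example} shows that the sum can be attained, for any number of saddles, by conditioning on a local minimizer.

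\subsection{Strict saddles, strong saddles and flatness}

\begin{definition}
A critical point $O$ is a \emph{strict saddle} if $\nabla^2F(O)$ has a negative eigenvalue. It is a \emph{strong saddle} if, in addition, no eigenvalue of $\nabla^2F(O)$ is zero.
\end{definition}

The first notion is that of \cite{Ge}, and it includes local maxima with a negative eigenvalue. The second is the condition on saddles in \cite{YHL}, where all eigenvalues are at least $\gamma_3>0$ in absolute value. It enters that paper as a technical hypothesis, and $\gamma_3$ does not appear in the final bound. Our result shows that it is exactly the condition for fast convergence under conditioning, and that $\gamma_3=\min_i\mu_i$ then takes over the role of $\gamma_1$.

\begin{definition}
Let $F$ be real analytic near $Z$. If $Z$ is finite, the \emph{flatness exponent} $m$ is the least number such that $|\nabla F(x)|\ge c\,\mathrm{dist}(x,Z)^m$ on $\overline D$ for some $c>0$. If $Z$ is infinite, we put $m=\infty$ and $1/m=0$. For any smooth $F$ whose critical points in $D$ are nondegenerate we put $m=1$.
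\end{definition}

For finite $Z$ this is the \L ojasiewicz exponent of $\nabla F$. The least value exists, and there is an analytic arc issuing from a point of $Z$ along which $|\nabla F|\asymp\mathrm{dist}(\cdot,Z)^m$ \cite{BR}. Moving along the kernel of the Hessian shows that $m\ge2$ as soon as one critical point is degenerate.

\subsection{Tools used in place of linearization}

We use no linearizing change of coordinates. The proofs rest on four standard facts. Constants $c,C>0$ may change from line to line, but they never depend on $\ve$, $x$ or $\Gamma$, and $\ve$ is always small. Let $\cL=-\nabla F\cdot\nabla+\frac{\ve^2}{2}\mathrm{tr}(a\nabla^2)$. Let $p_t$ be the transition density of $Y$, and $p_t^D$ that of $Y$ killed at $\tau$.

\paragraph{Conditioning.} By the Markov property, for every event $\Omega$ determined by the path up to time $t$,
\begin{equation}\label{Eq:Doob}
\Q_x(\Omega,\ t<\zeta)\le\frac{\E_x[h(Y_t);\ \Omega,\ t<\tau]}{h(x)}\ ,\qquad h(x)\ge\int_Dp^D_t(x,w)h(w)\,dw\ .
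\end{equation}
The family $\Q_x$ is strong Markov before time $\zeta$. So if $U$ lies in a compact set $U'\subset D$, the supremum defining $M_\ve(U)$ may be restricted to $x\in U'$. Our upper bounds use nothing else about $\Gamma$.

\paragraph{Exponential supermartingales.} Put $H(x,p)=-\nabla F(x)\cdot p+\frac12p\cdot a(x)p$. If $f$ has bounded first and second derivatives, It\^o's formula shows that
\begin{equation}\label{Eq:Super}
\exp\Big\{\ve^{-2}\Big[f(Y_t)-f(Y_0)-\int_0^tH(Y_u,\nabla f(Y_u))\,du\Big]-C\|\nabla^2f\|_\infty t\Big\}
\end{equation}
is a supermartingale. Fix $\Lambda$ with $a\le\Lambda\Id$ and put $\alpha_0=1/(2\Lambda)$. Then for every $q\in\R^n$,
\begin{equation}\label{Eq:H}
H(x,\alpha_0\nabla F+q)\le-\tfrac{\alpha_0}{2}|\nabla F|^2+|\nabla F||q|+\Lambda|q|^2\le-\tfrac{\alpha_0}{4}|\nabla F|^2+3\Lambda|q|^2\ .
\end{equation}

\paragraph{Gaussian bounds.} For $0<t\le1$ and $y,w\in\R^n$,
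\begin{equation}\label{Eq:Gauss}
\frac{c}{(\ve^2t)^{n/2}}\exp\Big(-\frac{C|S^ty-w|^2}{\ve^2t}\Big)\le p_t(y,w)\le\frac{C}{(\ve^2t)^{n/2}}\exp\Big(-\frac{c|S^ty-w|^2}{\ve^2t}\Big)\ .
\end{equation}
For $\ve=1$ this is the nondegenerate case of \cite[Theorem 1.1]{DM}. The constants there depend only on the dimension, the Lipschitz constant of the drift, and the ellipticity and H\"older constants of $a$. These are uniform in $\ve$ for the process $(Y-O)/\ve$, $O\in Z$, which gives \eqref{Eq:Gauss}.

There is also $s_1>0$ such that
\begin{equation}\label{Eq:Killed}
p_t^D(y,w)\ge\tfrac12p_t(y,w)\quad\text{if }\tfrac12\le t\le1\text{ and }y,w\in\overline B(O,s_1)\text{ for some }O\in Z\ .
\end{equation}
Indeed, $p_t-p_t^D=\E_y[p_{t-\tau}(Y_\tau,w);\tau<t]$, and during unit time the flow keeps $\partial D$ at a positive distance from $Z$. So the difference is at most $e^{-c/\ve^2}$ with $c$ independent of small $s_1$, while $p_t(y,w)\ge e^{-Cs_1^2/\ve^2}$.

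\paragraph{Small noise asymptotics over a short time.} The following is classical; see \cite{Kifer76} and \cite[Chapter 3]{Kol}. Let $O$ be a critical point. For each sufficiently small $\theta>0$ there is $R>0$ such that, uniformly for $\theta/2\le t\le3\theta$ and $y,w\in\overline B(O,R)$,
\begin{equation}\label{Eq:WKB}
p_t(y,w)=\ve^{-n}\cK_t(y,w)\,e^{-I_t(y,w)/\ve^2}\,(1+O(\ve))\ .
\end{equation}
Here $\cK>0$ and $I\ge0$ are smooth in $(t,y,w)$ and independent of $\ve$. The number $I_t(y,w)$ is the Freidlin--Wentzell action of the unique orbit $(X,P)$ of the Hamiltonian $H$ near $(O,0)$ with $X(0)=y$ and $X(t)=w$. In particular $I_t(O,O)=0$ and
\begin{equation}\label{Eq:HJ}
\nabla_yI_t=-P(0)\ ,\qquad\nabla_wI_t=P(t)\ ,\qquad\partial_tI_t=-H(X,P)\ .
\end{equation}
Formula \eqref{Eq:WKB} is needed only for the sharp constant $2/\mu_i$.

\subsection{Relation with machine learning and with earlier work}

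A common continuous model of stochastic gradient descent with step size $\beta$ is
\begin{equation}\label{Eq:SGD}
dX_t=-\beta\nabla F(X_t)\,dt+\beta\sigma(X_t)\,dW_t\ ;
\end{equation}
see \cite{YHL} and the references there. It is \eqref{Eq:SDE} with $\ve=\sqrt\beta$, slowed down by the factor $\beta$. For strong saddles, our result says that conditioning leaves the order $\beta^{-1}\ln(\beta^{-1})$ of the worst convergence time unchanged. For degenerate analytic strict saddles the worst conditioned time is of order $\beta^{-3/2+1/(2m)}$.

The second case is common in applications. Consider $F(U)=\|UU^T-M\|^2$ on $\R^{d\times q}$, with $M$ positive semidefinite of rank $q\ge2$. Its critical points, other than the global minimizers, are strict saddles \cite{GJZ}, and the nonzero ones lie on orbits of positive dimension of the orthogonal group. If $D$ contains such an orbit and no minimizer, then $m=\infty$ and the order is $\beta^{-3/2}$. All our statements concern the diffusion with elliptic noise. We make no claim about the discrete algorithm.

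Without conditioning, the logarithmic exit time from a neighborhood of one saddle is due to Kifer \cite{Kifer81}, and chains of saddles are treated in \cite{Bakhtin11,YHL}. The results on conditioned processes that we know concern particular events. C\'erou, Guyader, Leli\`evre and Malrieu \cite{CGLM} found the law of the duration of a transition path in dimension one. Its leading term is our $(2/\mu)L$. Bakhtin \cite{Bakhtin15} gave another proof and studied a linear planar saddle. Day \cite{Day} studied conditioned exits through characteristic boundaries, and Maier and Stein \cite{MS} derived logarithmic transit times formally. Bakhtin and \'Swi\k{e}ch \cite{BS} proved Gaussian limits for conditioned exits when no critical point is present, and pointed to passage near a saddle as an important case left open. Bakhtin, Chen and Pajor-Gyulai \cite{BCP} showed that polynomially rare transitions in planar networks involve unusually long stays near saddles.

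Power laws at degenerate critical points are known in dimension one \cite{CGLM,GM}. There the unconditioned process is already slow. The slowdown in (c) is a different effect: it needs an unstable and a flat direction at the same point, so it occurs only for $n\ge2$.

Bounding the lifetime uniformly over all conditionings goes back to Cranston and McConnell \cite{CM} for Brownian motion in a fixed domain. Our summation over scales, with a Harnack chain at each scale, is in the spirit of \cite{CM,Ban}. Lemma \ref{Lm:Boundary} is a crude small noise form of intrinsic ultracontractivity \cite{DS}. Lemma \ref{Lm:Action} uses Shilnikov's boundary value method \cite{Shil}, and the reversal of unstable directions that appears in it is discussed for linear saddles in \cite{Ding}. To our knowledge, the asymptotics of $M_\ve$ in the presence of saddles has not been determined before.

\medskip

Section 2 estimates the transition density near one strong saddle over long times. Section 3 deals with an arbitrary critical set, and closes with the precise form of the main theorem, the examples and the consequence for \eqref{Eq:SGD}.

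\section{Analysis of the transition density near one strong saddle}

Let $O=0\in D$ be a strong saddle and write $B_r=B(0,r)$. Put $A=-\nabla^2F(0)$ and $a_0=a(0)$. Let $\mu>0$ be the smallest absolute value of an eigenvalue of $A$, and let $\kappa>0$ be the sum of its positive eigenvalues.

\begin{theorem}\label{Thm:Local}
For each sufficiently small $\theta>0$ there are $r,c,C>0$, a unit vector $v$, and functions $I_T(z,w)$, defined for $2\theta\le T\le\infty$ and $z,w\in\overline B_r$ and independent of $\ve$, with the following properties.

(i) For $2\theta\le T\le L^3$,
$$c\,\ve^{-n}e^{-\kappa T}e^{-I_T(z,w)/\ve^2}\le p_T^D(z,w)\le C\ve^{-n}e^{-\kappa T}e^{-I_T(z,w)/\ve^2}\ .$$

(ii) For finite $T$, we have $|\nabla_wI_T|\le C$ and $|I_T-I_\infty|\le C(1+T)^2e^{-\mu T}$.

(iii) For finite $T$ and $0<s\le r$,
$$I_T(sv,-sv)-I_\infty(sv,-sv)\ge\big(c-Cs(1+T)^2\big)s^2e^{-\mu T}\ .$$
\end{theorem}

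Thus a longer stay lowers the action by about $e^{-\mu T}$ and costs the factor $e^{-\kappa T}$. The gain stops mattering when $e^{-\mu T}\approx\ve^2$, which is the origin of the constant $2/\mu$.

To prove the theorem we cut $[0,T]$ into short steps, use \eqref{Eq:WKB} on each, and apply Laplace's method in a dimension that grows with $T$. Fix $\theta<1/3$ as in \eqref{Eq:WKB}. Let $T=t_1+\dots+t_N$ with $N\ge2$ and $t_j\in(\theta/2,3\theta)$. For $y=(y_1,\dots,y_{N-1})\in\overline B_R^{\,N-1}$, with $y_0=z$ and $y_N=w$, put
$$\Phi(y)=\sum_{j=1}^NI_{t_j}(y_{j-1},y_j)\ .$$
The radius $R$ is chosen small first, and then $r$ much smaller. Constants may depend on $\theta$, but not on $N$ or the $t_j$. We need three lemmas.

\begin{lemma}\label{Lm:Loop}
For each sufficiently small $R$ there are $r_1,c>0$ such that, starting from $\overline B_{r_1}$, the probability of leaving $B_R$ and then returning to $\overline B_{r_1}$ by time $L^3$ is at most $e^{-c/\ve^2}$.
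\end{lemma}

\textit{Proof.} Let $\psi$ be smooth, equal to $0$ on $B_{R/2}$ and to $1$ outside $B_R$. Since $\nabla F\ne0$ on the support of $\nabla\psi$, \eqref{Eq:H} gives $\delta>0$ such that both functions $f_\pm=\alpha_0F\pm\delta\psi$ satisfy $H(\cdot,\nabla f_\pm)\le0$ everywhere. Use \eqref{Eq:Super} with $f_+$ until the exit from $B_R$, and with $f_-$ afterwards. At the return to $\overline B_{r_1}$ the two increments add up to at least $2\delta-Cr_1^2$, which exceeds $\delta$ if $r_1$ is small. So the probability is at most $\exp(-\delta/\ve^2+CL^3)$. $\square$

\begin{lemma}\label{Lm:Action}
Let $z,w\in\overline B_r$ and $\rho=|z|+|w|$.

(i) We have $c\,\Id\le\nabla^2\Phi\le C\,\Id$ on $\overline B_R^{\,N-1}$. The minimizer $y^*$ of $\Phi$ lies in $B_{R/2}^{N-1}$, and $\Phi(y^*)\le C\rho^2$ and $\sum_j|y_j^*|\le C\rho$.

(ii) The $N$ Hamiltonian orbits from $y^*_{j-1}$ to $y_j^*$ join into a single orbit. The value $\mathcal E$ of $H$ on it satisfies $|\mathcal E|\le C(1+T)^2e^{-\mu T}$. There is a fixed unit vector $v$ such that $\mathcal E\ge(c-Cs(1+T)^2)s^2e^{-\mu T}$ when $z=-w=sv$, $s>0$.
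\end{lemma}

\textit{Proof.} \textit{Convexity.} The process $Y/\ve$ converges in law to the Ornstein--Uhlenbeck process with drift matrix $A$ and diffusion matrix $a_0$. Comparing with \eqref{Eq:WKB} at points of size $\ve$, we see that $\cK_t(0,0)$ and the quadratic part of $I_t$ at $(0,0)$ are the prefactor and the exponent of the Gaussian density of that process. So for $z=w=0$ the quadratic part of $\Phi$ is the minimum of
$$\frac12\int_0^T(\dot u-Au)\cdot a_0^{-1}(\dot u-Au)\,dt$$
over paths with $u(0)=u(T)=0$ that pass through $y_j$ at time $t_1+\dots+t_j$. Since $A$ is symmetric and invertible,
$$\int_0^T|\dot u-Au|^2dt=\int_0^T\big(|\dot u|^2+|Au|^2\big)dt\ge c\sum_j|y_j|^2\ .$$
The matrix $\nabla^2\Phi$ is block tridiagonal, and its blocks differ by $O(R)$ from their values at the origin. This gives the bounds on $\nabla^2\Phi$ for small $R$.

Only the first and last components of $\nabla\Phi(0)$ can be nonzero, and they are $O(\rho)$. By strong convexity $\sum_j|y_j^*|^2\le C\rho^2$, so $y^*\in B_{R/2}^{N-1}$ for small $r$. Also $\Phi(y^*)\le\Phi(0)\le C\rho^2$. By \eqref{Eq:HJ}, the equation $\nabla\Phi(y^*)=0$ says that the momenta of consecutive pieces match. We obtain one orbit $(X,P)$ on $[0,T]$, with $|X|+|P|\le C\rho$.

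\textit{Linear coordinates.} In an orthonormal basis write $A=\mathrm{diag}(A_+,A_-)$ with $A_+>0>A_-$, the second block possibly being empty. Let $a_{+}$ be the upper left block of $a_0$. Put
$$\Pi=\int_0^\infty e^{-tA_+}a_{+}e^{-tA_+}dt\ ,\qquad\Psi=\mathrm{diag}(-\Pi^{-1},0)\ ,\qquad B=A+a_0\Psi\ .$$
From $A_+\Pi+\Pi A_+=a_+$ we get $A\Psi+\Psi A+\Psi a_0\Psi=0$. We also find that $B$ is block triangular, with diagonal blocks $-\Pi A_+\Pi^{-1}$ and $A_-$. Hence
$$\|e^{tB}\|\le C\omega(t)\ ,\qquad\omega(t)=(1+t)e^{-\mu t}\ ,$$
and there is a unit vector $v$ with $Bv=-\mu v$. Let $\Sigma_T=\int_0^Te^{tB}a_0e^{tB^*}dt$ and $\Sigma=\Sigma_\infty$, where $B^*$ is the transpose. Then $B\Sigma+\Sigma B^*=-a_0$. Introduce
$$\eta=P-\Psi X\ ,\qquad\xi=X-\Sigma\eta\ ,\qquad V=(\xi,\eta)\ .$$
The linear part of Hamilton's equations is $\dot X=AX+a_0P$, $\dot P=-AP$. The two matrix identities turn the full equations into
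$$\dot\xi=B\xi+O(|V|^2)\ ,\qquad\dot\eta=-B^*\eta+O(|V|^2)\ ,$$
and show that the quadratic part of $H$ is
\begin{equation}\label{Eq:H0}
H_0=\eta\cdot BX+\tfrac12\eta\cdot a_0\eta=\eta\cdot B\xi\ .
\end{equation}

\textit{Decay.} Solve for $\xi$ forward from time $0$ and for $\eta$ backward from time $T$:
\begin{equation}\label{Eq:Duhamel}
|\xi(t)-e^{tB}\xi(0)|+|\eta(t)-e^{(T-t)B^*}\eta(T)|\le C\int_0^T\omega(|t-u|)\,|V(u)|^2du\ .
\end{equation}
Let $\nu=3\mu/4$ and $e(t)=e^{-\nu t}+e^{-\nu(T-t)}$, so that $e(u)\le e^{\nu|t-u|}e(t)$. Since $|V|\le C\rho$, \eqref{Eq:Duhamel} gives
$$\sup_t\frac{|V(t)|}{e(t)}\le C\rho+C\rho\sup_t\frac{|V(t)|}{e(t)}\ .$$
For small $r$ it follows that $|V(t)|\le C\rho\,e(t)$. This gives $\sum_j|y_j^*|\le C\rho$ and completes (i). Since $2\nu>\mu$, it also shows that the right side of \eqref{Eq:Duhamel} is at most $C\rho^2(\omega(t)+\omega(T-t))$.

\textit{Energy.} The boundary conditions now read
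$$z=\xi(0)+\Sigma e^{TB^*}\eta(T)+O(\rho^2)\ ,\qquad w=e^{TB}\xi(0)+\Sigma\eta(T)+O(\rho^2)\ .$$
We have $\Sigma-e^{TB}\Sigma e^{TB^*}=\Sigma_T\ge c\,\Id$. So $\eta(T)$ and $\xi(0)$ are within $O(\rho^2)$ of their values for the linear orbit from $z$ to $w$, namely
$$\eta^0=\Sigma_T^{-1}(w-e^{TB}z)\ ,\qquad\xi^0=z-\Sigma e^{TB^*}\eta^0\ .$$
At time $T/2$ both orbits have size $O(\rho\,\omega(T/2))$, and they differ by $O(\rho^2\omega(T/2))$. Evaluate $H$ at that time, and let $\mathcal E_0$ be the value of $H_0$ on the linear orbit. Then
$$|\mathcal E|\le C\rho^2(1+T)^2e^{-\mu T}\ ,\qquad|\mathcal E-\mathcal E_0|\le C\rho^3(1+T)^2e^{-\mu T}\ .$$
If $z=-w=sv$, then $\eta^0=-s(1+e^{-\mu T})\Sigma_T^{-1}v$. The first expression in \eqref{Eq:H0}, taken at time $0$, gives
$$\mathcal E_0\ge\eta^0\cdot e^{TB}Bz=\mu s^2e^{-\mu T}(1+e^{-\mu T})\,v\cdot\Sigma_T^{-1}v\ge\mu s^2e^{-\mu T}\,v\cdot\Sigma^{-1}v\ .$$
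This proves (ii). $\square$

\begin{lemma}\label{Lm:Laplace}
For $T\le L^3$ and $z,w\in\overline B_r$,
$$\widetilde p:=\int_{B_R^{N-1}}\prod_{j=1}^Np_{t_j}(y_{j-1},y_j)\,dy\ \asymp\ \ve^{-n}e^{-\kappa T}e^{-\Phi(y^*)/\ve^2}\ .$$
\end{lemma}

\textit{Proof.} We have $N\le CL^3$, so the error factors in \eqref{Eq:WKB} multiply to $1+o(1)$. Consider the Euclidean ball of radius $\ve^{3/4}$ about $y^*$ in $\R^{n(N-1)}$. Outside it, $\Phi-\Phi(y^*)\ge c\ve^{3/2}$. That region contributes at most
$$(C\ve^{-n})^N\exp(-c\ve^{-1/2})\,e^{-\Phi(y^*)/\ve^2}\ ,$$
which is negligible. The same holds for the tail of the approximating Gaussian integral. Inside the ball, the cubic Taylor remainder of $\Phi$ is at most $C\sum_j|y_j-y_j^*|^3\le C\ve^{9/4}=o(\ve^2)$, and the product of the $\cK_{t_j}$ varies by a factor $1+O(N\ve^{3/4})$. Therefore
$$\widetilde p=(1+o(1))\,\ve^{-n}e^{-\Phi(y^*)/\ve^2}\cdot\det\Big(\frac{\nabla^2\Phi(y^*)}{2\pi}\Big)^{-1/2}\prod_{j=1}^N\cK_{t_j}(y^*_{j-1},y_j^*)\ .$$

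We compare the last two factors with their values for $z=w=0$, where $y^*=0$. Since $\sum_{j=0}^N|y_j^*|\le C$, the product changes by a bounded factor, and the Hessian changes by a matrix of bounded trace norm. All convex combinations of the two Hessians are at least $c\,\Id$, so the determinant also changes by a bounded factor.

For $z=w=0$ the two factors together are the exact value of the Chapman--Kolmogorov integral for the Ornstein--Uhlenbeck density from $0$ to $0$. This value is
$$\det\Big(2\pi\int_0^Te^{tA}a_0e^{tA}dt\Big)^{-1/2}\asymp\det\Big(\int_0^Te^{2tA}dt\Big)^{-1/2}\asymp e^{-\kappa T}\ .\qquad\square$$

\textit{Proof of Theorem \ref{Thm:Local}.} Take $\overline B_R\subset D$, and let $\tau_R$ be the exit time from $B_R$. Both $\widetilde p$ and $p_T^D(z,w)$ lie between $p_T^{B_R}(z,w)$ and $p_T(z,w)$. The difference of these two numbers is
$$\E_z[p_{T-\tau_R}(Y_{\tau_R},w);\ T-\theta<\tau_R<T]+\E_z[p_\theta(Y_{T-\theta},w);\ \tau_R\le T-\theta]\ .$$
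For $t\le1$ we have $|S^ty|\ge c|y|$. Take $r$ much smaller than the radius $r_1$ of Lemma \ref{Lm:Loop}. Then \eqref{Eq:Gauss} bounds the first term by $e^{-c/\ve^2}$, and also the part of the second term where $|Y_{T-\theta}|>r_1$. The remaining part is at most $C\ve^{-n}e^{-c/\ve^2}$ by Lemma \ref{Lm:Loop}. Here $c$ does not depend on $r$, while $\widetilde p\ge\exp(-\kappa L^3-Cr^2/\ve^2)$. So for small $r$ we have $p_T^D(z,w)=(1+o(1))\widetilde p$.

For fixed $T$ this shows that $\Phi(y^*)=-\lim_{\ve\to0}\ve^2\ln p_T^D(z,w)$. This number therefore does not depend on the subdivision. We call it $I_T(z,w)$, and (i) follows from Lemma \ref{Lm:Laplace}. The minimizer $y^*$ is nondegenerate, so we may differentiate $\Phi(y^*)$ in $w$ and in $t_N$. By \eqref{Eq:HJ}, $\nabla_wI_T=P(T)$ and $\partial_TI_T=-\mathcal E$. By Lemma \ref{Lm:Action}(ii) the limit $I_\infty$ exists, and integration from $T$ to $\infty$ gives (ii) and (iii). $\square$

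\section{The general case: an arbitrary set of critical points}

For $s>0$ let
$$Z_s=\{x\in D:|\nabla F(x)|\le s\}\ .$$
Fix $s_0\le s_1/6$ so small that $Z_{s_0}$ is compact and lies within distance $s_1/2$ of $Z$. We shall cut $D$ into shells according to the size of $|\nabla F|$ and bound the time spent in each. Put
$$\varrho=(\ve^2+|\nabla F|^2)^{1/2}\ ,\qquad J_t=\ve^{-2}\int_0^t\varrho(Y_u)^2du\ \ge\ t\ .$$

Close to a saddle, $\cL F$ can be positive because of the stable directions. The first lemma repairs this with a small correction. It needs only one negative eigenvalue at each critical point, and no other information about $Z$.

\begin{lemma}\label{Lm:Lyapunov}
Suppose that every point of $Z$ is a strict saddle. There is a smooth function $G=G_\ve$ such that on $\overline D$
$$|G-F|\le C\ve\varrho\ ,\qquad|\nabla G|\le C\varrho\ ,\qquad\cL G\le-\varrho^2/4\ .$$
Consequently, for each sufficiently small $\alpha>0$ the process $\exp\{\alpha\ve^{-2}G(Y_t)+\alpha J_t/8\}$, stopped at $\tau$, is a supermartingale. In particular, for all $z\in D$ and $t,K\ge0$,
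\begin{equation}\label{Eq:Decay}
\E_z\big[e^{\alpha(G(Y_t)-G(z))/\ve^2};\ t<\tau,\ J_t\ge K\big]\le e^{-\alpha(K+t)/16}\ .
\end{equation}
\end{lemma}

\textit{Proof.} By compactness, the lowest eigenvalue of $\nabla^2F$ is at most some $-\gamma_1<0$ on $Z$. Given $O\in Z$, let $e$ be a unit eigenvector of $\nabla^2F(O)$ with eigenvalue $-\lambda\le-\gamma_1$. Put $u=e\cdot\nabla F$ and $\varphi=(\ve^2+u^2)^{1/2}$. Let $0<\delta\le\gamma_1/2$. Near $O$ we have $|\nabla u+\lambda e|\le\delta$, and hence $|\cL u-\lambda u|\le\delta|\nabla F|+C\ve^2$. In that neighborhood
$$\cL\varphi=\frac u\varphi\cL u+\frac{\ve^4}{2\varphi^3}\nabla u\cdot a\nabla u\ge\frac{\gamma_1u^2}{\varphi}+\frac{c\ve^4}{\varphi^3}-\delta|\nabla F|-C\ve^2\ge c_1\ve-\delta|\nabla F|-C\ve^2\ .$$
For the last step use the first term if $|u|\ge\ve$ and the second otherwise. The constant $c_1>0$ depends neither on $O$ nor on $\delta$.

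Choose $C_0\ge0$ with $\cL F\le-|\nabla F|^2+C_0\ve^2$. Put $K_0=(C_0+2)/c_1$ and $\delta=\min(\gamma_1/2,1/K_0)$. Cover $Z$ by finitely many of the above neighborhoods, with functions $\varphi_i$. Take smooth $\chi_i\ge0$ supported in them, such that $\chi=\sum_i\chi_i$ is at most $1$ and equals $1$ near $Z$. Define
$$G=F-K_0\ve\sum_i\chi_i\varphi_i\ .$$
We have $\varphi_i\le\varrho$, $|\nabla\varphi_i|\le C$ and $|\cL\chi_i|\le C\varrho$. This gives the first two bounds, and also $\cL(\chi_i\varphi_i)=\chi_i\cL\varphi_i+O(\varrho^2)$. Thus
$$\cL G\le-|\nabla F|^2+C_0\ve^2-(C_0+2)\chi\ve^2+\ve|\nabla F|+C\ve\varrho^2\ .$$
Where $\chi=1$, the right side is at most $-\varrho^2/2+C\ve\varrho^2$. Where $\chi<1$, $|\nabla F|$ is bounded below. In both cases $\cL G\le-\varrho^2/4$ for small $\ve$.

Finally, $\cL e^{\alpha G/\ve^2}\le(-\alpha/4+C\alpha^2)\ve^{-2}\varrho^2e^{\alpha G/\ve^2}$, which gives the supermartingale. On the event in \eqref{Eq:Decay} we have $J_t\ge(K+t)/2$. $\square$

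\begin{lemma}\label{Lm:Chain}
Let $\ve\le s\le s_0$ and let $N\ge1$ be an integer. If $z$ and $y$ are joined by a curve in $Z_s$ of length at most $Ns$, then
$$p_N^D(z,w)\ge\ve^{-n}e^{-CNs^2/\ve^2}\qquad\text{for }|w-y|\le\ve\ .$$
\end{lemma}

\textit{Proof.} Choose points $z=x_0,\dots,x_N=y$ on the curve with $|x_j-x_{j-1}|\le s$. If $y'\in\overline B(x_{j-1},\ve)$ and $y''\in\overline B(x_j,\ve)$, then $|S^1y'-y''|\le Cs$. By \eqref{Eq:Gauss} and \eqref{Eq:Killed}, $p_1^D(y',y'')\ge c\ve^{-n}e^{-Cs^2/\ve^2}$. Integrate over the $N-1$ intermediate balls and use $s\ge\ve$. $\square$

\medskip

The next lemma is the central step. Lemma \ref{Lm:Chain} limits the advantage that any conditioning can give to one part of a shell over another, and Lemma \ref{Lm:Lyapunov} charges for each unit of time spent in it.

\begin{lemma}\label{Lm:Shell}
Suppose that every point of $Z$ is a strict saddle. Let $\ve\le s\le s_0$ and let $N\ge1$ be an integer. Let $U\subset Z_s$ be a closed set, any two points of which are joined by a curve in $Z_s$ of length at most $Ns$. Then
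$$M_\ve\big(U\cap\{\varrho\ge s/2\}\big)\le CN\ ,$$
with $C$ independent of $s$, $N$ and $U$.
\end{lemma}

\textit{Proof.} It suffices to start from $z\in U$. Put $\Theta=Ns^2/\ve^2\ge1$. By \eqref{Eq:Doob} and Lemma \ref{Lm:Chain},
\begin{equation}\label{Eq:hLower}
h(z)\ge\ve^{-n}e^{-C\Theta}\int_Uh(w)\,dw\ .
\end{equation}
Let $y\in D$, $w\in U$ and $\Delta=|S^1y-w|$. Then $|y-S^{-1}w|\le C\Delta$ and $|S^{-1}w-w|\le Cs$, so $|y-w|\le C(\Delta+s)$. It follows that $\varrho(y)\le C(\Delta+s)$ and $|F(y)-F(w)|\le C(\Delta^2+s^2)$. Along the curve from $z$ to $w$ we get $|F(w)-F(z)|\le Ns^2$. Hence
$$G(y)-G(z)\ge-C(\Delta^2+Ns^2)\ .$$
If $\alpha$ is fixed small enough, the upper bound in \eqref{Eq:Gauss} therefore gives
\begin{equation}\label{Eq:pUpper}
p_1(y,w)\le\ve^{-n}e^{C\Theta}e^{\alpha(G(y)-G(z))/\ve^2}\ .
\end{equation}
Combine \eqref{Eq:Doob}, \eqref{Eq:hLower}, \eqref{Eq:pUpper} and \eqref{Eq:Decay}. For $t\ge1$,
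\begin{align*}
\Q_z(t<\zeta,\ Y_t\in U,\ J_{t-1}\ge K)&\le\frac1{h(z)}\E_z\Big[\int_Up_1(Y_{t-1},w)h(w)\,dw;\ t-1<\tau,\ J_{t-1}\ge K\Big]\\
&\le\exp\big(C\Theta-\alpha(K+t-1)/16\big)\ .
\end{align*}
Take $K=16C\Theta/\alpha$. The integral of the right side over $t\ge1$ is then $16/\alpha$.

It remains to count the times $t$ with $t\le1$ or $J_{t-1}<K$. While $\varrho(Y_t)\ge s/2$, the function $J$ grows at rate at least $s^2/(4\ve^2)$. So these times contribute at most $1+4K\ve^2/s^2\le CN$. $\square$

\medskip

To treat the rest of $D$, including starting points next to $\partial D$, we need a boundary estimate. Let $d(x)=\mathrm{dist}(x,\partial D)$.

\begin{lemma}\label{Lm:Boundary}
For $x,w\in D$,
$$\PP_x(\tau>1)\le C\ve^{-2}d(x)\ ,\qquad e^{-C/\ve^2}d(x)d(w)\le p_1^D(x,w)\le C\ve^{-n-2}d(w)\ .$$
\end{lemma}

\textit{Proof.} Fix $O\in Z$ and a small $r_0\le s_1$, and let $B_0=B(O,r_0)$. We claim that
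\begin{equation}\label{Eq:Barrier}
e^{-C/\ve^2}d(x)\le\int_{B_0}p^D_{1/4}(x,y)\,dy\le\int_Dp^D_{1/4}(x,y)\,dy\le C\ve^{-2}d(x)\ .
\end{equation}

For the upper bound we may suppose that $x$ is in the collar $\{0<d<\ve^2\}$. For a large fixed $K$, the function $f=1-e^{-Kd/\ve^2}$ satisfies $\cL f\le-c\ve^{-2}\le-1$ there. So the mean exit time from the collar, and the probability of leaving it through $\{d=\ve^2\}$, are both at most $Cf(x)\le C\ve^{-2}d(x)$. This bounds $\PP_x(\tau>1/4)$.

For the lower bound, recall that $D$ is smooth and connected. If $r_0$ is small, there is a path $\bar x:[0,\frac14]\to D\cap\{d\ge r_0\}$ of bounded speed with $\bar x(\frac14)=O$ and $r_0-|x-\bar x(0)|\ge c\,d(x)$. On the moving ball $B(\bar x(t),r_0)\subset D$ put
$$f(t,y)=e^{-K|y-\bar x(t)|^2/\ve^2}-e^{-Kr_0^2/\ve^2}\ .$$
Then
$$(\partial_t+\cL)f\ge\ve^{-2}\big(cK^2|y-\bar x(t)|^2-CK\big)e^{-K|y-\bar x(t)|^2/\ve^2}\ .$$
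For a large fixed $K$ this is nonnegative when $|y-\bar x(t)|\ge r_0/2$, and at least $-C\ve^{-2}f$ otherwise. So $e^{Ct/\ve^2}f(t,Y_t)$ is a submartingale until $Y$ leaves the moving ball, where $f=0$. The probability of staying in the ball up to time $\frac14$ is thus at least $e^{-C/\ve^2}f(0,x)\ge e^{-C'/\ve^2}d(x)$. This proves \eqref{Eq:Barrier}.

The argument used only that the drift is bounded. The formal adjoint of $\cL$ has the same second order part, a bounded drift and a bounded zero order term. By the Feynman--Kac formula, \eqref{Eq:Barrier} therefore also holds with $p^D_{1/4}(y,x)$ in place of $p^D_{1/4}(x,y)$. Now compose three steps of lengths $\frac14,\frac12,\frac14$. By \eqref{Eq:Gauss} and \eqref{Eq:Killed}, the middle kernel is at most $C\ve^{-n}$ everywhere and at least $e^{-C/\ve^2}$ on $B_0\times B_0$. $\square$

\begin{lemma}\label{Lm:Outer}
If every point of $Z$ is a strict saddle, then $M_\ve(D\setminus Z_s)=O(1)$ for each fixed $s>0$.
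\end{lemma}

\textit{Proof.} By \eqref{Eq:Doob} and Lemma \ref{Lm:Boundary}, for all $x,y\in D$,
$$\PP_x(\tau>1)\int_Dp_1^D(y,w)h(w)\,dw\le e^{C/\ve^2}h(x)\ .$$
Let $t\ge2$ and use the Markov property at times $1$ and $t-1$. Since $G$ is bounded on $\overline D$, \eqref{Eq:Decay} gives
$$\Q_x(t<\zeta,\ J_{t-1}-J_1\ge K)\le e^{C/\ve^2}\sup_y\PP_y(t-2<\tau,\ J_{t-2}\ge K)\le e^{C'/\ve^2-\alpha(K+t-2)/16}\ .$$
With $K=16C'/(\alpha\ve^2)$ the integral over $t\ge2$ is bounded. At all other times the process spends at most $2+K\ve^2/s^2=O(1)$ outside $Z_s$. $\square$

\medskip

Lower bounds come from the following lemma, which makes no assumption on the type of the critical points.

\begin{lemma}\label{Lm:Flat}
Fix $C_1\ge1$. Suppose that for each small $\ve$ there are points $x,y$ at distance $\ell=\ell_\ve$, with $\ell/\ve\to\infty$, joined by a curve in $Z_{C_1\ve}$ of length at most $C_1\ell$. Then $M_\ve\ge c\ell/\ve$.
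\end{lemma}

\textit{Proof.} Take $\Gamma=\overline B(y,\ve)$. Lemma \ref{Lm:Chain} gives $h(x)\ge e^{-C\ell/\ve}$. On $\Gamma$ we have $|F-F(x)|\le C\ve\ell$. Apply \eqref{Eq:Super} and \eqref{Eq:H} with $f(z)=\alpha_0F(z)+q\cdot z$ and $q=K\ve(y-x)/\ell$. We obtain
$$\Q_x(\zeta\le t)\le\frac{\PP_x(\zeta\le t)}{h(x)}\le\exp\Big\{\Big(C-\frac K2\Big)\frac\ell\ve+(3\Lambda K^2+C)t\Big\}\ ,$$
where $C$ does not depend on $K$. Take $K=2C+4$ and $t=\ell/((3\Lambda K^2+C)\ve)$. The right side is then $e^{-\ell/\ve}$, which tends to $0$. $\square$

\begin{lemma}\label{Lm:Geometry}
(Geometric lemma) Suppose that all points of $Z$ are nondegenerate, or that $F$ is real analytic near $Z$.

(i) For small $s$, the set $Z_s$ is the union of a bounded number of closed sets, in each of which any two points are joined by a curve in $Z_s$ of length at most $Cs^{1/m}$.

(ii) If $m>1$, the hypothesis of Lemma \ref{Lm:Flat} holds with $\ell\asymp\ve^{1/m}$.
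\end{lemma}

\textit{Proof.} (i) Near a nondegenerate critical point, $\nabla F$ is a diffeomorphism and $Z_s$ is the preimage of a ball of radius $s$. This settles the first case.

In the analytic case let $f=|\nabla F|^2$. The \L ojasiewicz gradient inequality gives $|\nabla f|\ge cf^\vartheta$ near $Z$, for some $\vartheta<1$ \cite[Section 6]{BM}. Along a steepest descent curve of $f$, the element of length is $|df|/|\nabla f|$. So the curve from a point of $Z_s$ stays in $Z_s$, has length at most $Cs^{2(1-\vartheta)}$, and ends on $Z$. The compact semianalytic set $Z$ has finitely many components, and in each of them any two points are joined by a curve of bounded length \cite[Sections 2 and 6]{BM}. We divide $Z_s$ according to the nearest component. This proves (i) when $m=\infty$.

If $Z$ is finite, we use the Bochnak--\L ojasiewicz inequality $|x-O|\,|\nabla f(x)|\ge cf(x)$, valid near any zero $O$ of an analytic function $f$ \cite{BL}. Together with $|x-O|\le Cf(x)^{1/(2m)}$, it bounds the length of the descent curve by
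$$C\int_0^{s^2}f^{\frac1{2m}-1}df\le Cs^{1/m}\ .$$

(ii) If $Z$ is finite, take the arc from Section 1.2 and stop it at distance $\ve^{1/m}$ from its starting point. The length of a short initial piece of an analytic arc is comparable to its chord. If $Z$ is infinite, some component contains two distinct points, and we take a fixed rectifiable curve in $Z$ between them. $\square$

\medskip

We can now give the main theorem in its precise form.

\begin{theorem}\label{Thm:Main}
Let $F$, $\sigma$ and $D$ be as in Section 1.1, and let $\ve\to0$.

(i) Suppose that $Z=\{O_1,\dots,O_k\}$ consists of strong saddles. Let $\mu_i$ be the smallest absolute value of an eigenvalue of $\nabla^2F(O_i)$, and let $\gamma_3=\min_i\mu_i$. For each sufficiently small $r>0$,
$$M_\ve(B(O_i,r))=\frac2{\mu_i}L+O(\ln L)\ ,\qquad M_\ve\Big(D\setminus\bigcup_iB(O_i,r)\Big)=O(1)\ .$$
In particular,
$$\frac2{\gamma_3}\le\liminf_{\ve\to0}\frac{M_\ve}{\ln(\ve^{-1})}\le\limsup_{\ve\to0}\frac{M_\ve}{\ln(\ve^{-1})}\le\sum_{i=1}^k\frac2{\mu_i}\le\frac{2k}{\gamma_3}\ .$$

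(ii) If some point of $Z$ is not a strong saddle, then $M_\ve\ge c\,\ve^{-1/2}$.

(iii) Suppose that $F$ is real analytic near $Z$, that every point of $Z$ is a strict saddle, and that $m>1$. Then
$$c\,\ve^{-1+1/m}\le M_\ve\le C\ve^{-1+1/m}\ .$$
\end{theorem}

\textit{Proof.} \textit{Step 1: the order of the upper bound in (i) and (iii).} Decrease $s_0$ so that Lemma \ref{Lm:Geometry}(i) holds for $s\le s_0$. Let $s$ run over the numbers $2^j\ve\le s_0$, $j\ge0$. The sets $Z_s\cap\{\varrho\ge s/2\}$ cover $Z_{s_0/2}$. To each piece of $Z_s$ apply Lemma \ref{Lm:Shell} with $N=\lceil Cs^{1/m-1}\rceil$. The set function $M_\ve(\cdot)$ is subadditive, so Lemma \ref{Lm:Outer} gives
\begin{equation}\label{Eq:Order}
M_\ve\le C+C\sum_{j\ge0:\ 2^j\ve\le s_0}(2^j\ve)^{\frac1m-1}\le\begin{cases}CL\ ,&m=1\ ,\\ C\ve^{-1+1/m}\ ,&m>1\ .\end{cases}
\end{equation}
Lemma \ref{Lm:Outer} also gives the $O(1)$ statement in (i).

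\textit{Step 2: the lower bounds in (ii) and (iii).} For (iii), combine Lemma \ref{Lm:Geometry}(ii) with Lemma \ref{Lm:Flat}. For (ii), suppose first that $\nabla^2F(O)e=0$ for some $O\in Z$ and some unit vector $e$. Then $|\nabla F|\le C\ve$ on the segment from $O$ to $O+\sqrt\ve\,e$, and Lemma \ref{Lm:Flat} applies with $\ell=\sqrt\ve$. The only other possibility is that $Z$ contains a nondegenerate local minimum $O$. To leave a small ball about $O$, the process must raise $F$ by a fixed amount. By \eqref{Eq:Super} with $f=\alpha_0F$, we get $\PP_O(\tau\le t)\le e^{-c/\ve^2+Ct}$. Hence $M_\ve\ge\E_O\tau\ge c\ve^{-2}$.

\textit{Step 3: the sharp upper bound in (i).} Let $O_i=0$, and use the notation of Theorem \ref{Thm:Local}. Put $T_+=(2L+2\ln L)/\mu$. For $T\ge T_+$, part (ii) of that theorem gives $|I_T-I_\infty|\le C\ve^2$. By part (i),
$$p_T^D(z,w)\le Ce^{-\kappa(T-T_+)}\,p^D_{T_+}(z,w)\ ,\qquad T_+\le T\le L^3\ ,\quad z,w\in\overline B_r\ .$$
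Multiply by $h(w)$, integrate over $B_r$, and use both inequalities in \eqref{Eq:Doob}. For every target and every $z\in\overline B_r$ with $h(z)>0$, we get
$$\Q_z(T<\zeta,\ Y_T\in B_r)\le Ce^{-\kappa(T-T_+)}\ ,\qquad T_+\le T\le L^3\ .$$
By the Markov property and \eqref{Eq:Order}, later times contribute at most
$$\E^{\Q}_z(\zeta-L^3)^+\le M_\ve\,\Q_z(\zeta>L^3)\le M_\ve^2/L^3\le C\ .$$
Therefore $M_\ve(B_r)\le T_++C$.

\textit{Step 4: the sharp lower bound in (i).} Put
$$s=L^{-3}\ ,\qquad x=sv\ ,\qquad\Gamma=\overline B(-sv,\ve^2)\ ,\qquad T_-=(2L-8\ln L)/\mu\ .$$
We show that, under $\Q_x$, the process is very likely to stay in $B_r$ and miss $\Gamma$ up to time $T_-$.

Consider first the times before $2\theta$. By \eqref{Eq:Gauss} and \eqref{Eq:Killed} with $t=1$, we have $h(x)\ge e^{-C_2s^2/\ve^2}$. Apply \eqref{Eq:Super} and \eqref{Eq:H} with $f(z)=\alpha_0F(z)+q\cdot z$ and $q=-sv/(6\Lambda\theta)$. This gives
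$$\PP_x(\zeta\le2\theta)\le C\exp\Big\{-\Big(\frac1{6\Lambda\theta}-C_2\Big)\frac{s^2}{\ve^2}\Big\}\ .$$
The constant $C_2$ does not depend on $\theta$. We choose $\theta$ at the outset with $1/(6\Lambda\theta)\ge2C_2+1$. Then $\Q_x(\zeta\le2\theta)\le Ce^{-s^2/\ve^2}$.

Next, write $I_\infty=I_\infty(sv,-sv)$. Theorem \ref{Thm:Local}(i),(ii) gives
$$h(x)\ge\int_\Gamma p^D_{T_+}(x,w)\,dw\ge\ve^Ce^{-I_\infty/\ve^2}\ .$$
After hitting $\Gamma$, the process stays in $\Gamma'=B(-sv,C\ve^2)$ for a time $\ve^2$ with probability at least $\frac12$, provided $C$ is large. For $T\le T_-+1$ we have $s(1+T)^2=o(1)$ and $s^2e^{-\mu T}\ge c\ve^2L^2$. So all three parts of Theorem \ref{Thm:Local} together give
$$\frac{\ve^2}2\PP_x(2\theta\le\zeta\le T_-\wedge\tau)\le\int_{2\theta}^{T_-+1}\!\!\int_{\Gamma'}p_T^D(x,w)\,dw\,dT\le\ve^{-C}e^{-I_\infty/\ve^2-cL^2}\ .$$
Hence $\Q_x(\zeta\le T_-)\le e^{-cL^2}$.

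Finally, apply Lemma \ref{Lm:Loop} with $r$ in place of $R$. The $\Q_x$-probability of leaving $B_r$ before $\zeta$ is at most
$$\Q_x(\zeta>L^3)+e^{-c/\ve^2}/h(x)\le CL^{-2}\ .$$
Thus $M_\ve(B_r)\ge T_-(1-CL^{-2})$, and the proof is complete. $\square$

\medskip

The targets in the lower bounds above are small balls that depend on $\ve$. The same delays occur for a fixed starting point when one conditions on the minimizer that is reached.

\begin{proposition}\label{Prop:Example}
Let $n=2$ and $\sigma=\Id$. In each case below there are $F$, $D$, a point $x\in D$ and a local minimizer $x^*$, all independent of $\ve$, such that the boundary $\Gamma$ of a small neighborhood of $x^*$ is a component of $\partial D$ and the stated property holds.

(i) Given $k\ge1$ and $0<\gamma_3\le\gamma_1$: the set $Z$ consists of $k$ strong saddles, each with lowest eigenvalue $-\gamma_1$ and with $\mu_i=\gamma_3$, and $\E^{\Q}_x\zeta\sim(2k/\gamma_3)L$.

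(ii) Given an integer $m\ge2$: the set $Z$ is a single strict saddle with flatness exponent $m$, and $\E_x^{\Q}\zeta\asymp\ve^{-1+1/m}$.
\end{proposition}

\textit{Proof.} Near the segment $[-1,3]\times\{0\}$ let
$$F(x_1,x_2)=g(x_1)+\tfrac12b(x_1)x_2^2\ ,$$
where $b=-\gamma_1$ for $x_1\le1$ and $b=1$ for $x_1\ge2$. In case (ii) take $\gamma_1=1$. The function $g$ has bounded derivatives and a nondegenerate minimum at $3$, and all its other critical points lie in $(0,1)$. In case (i) there are $k$ of them, with $|g''|=\gamma_3$ at each. In case (ii) there is one, near which $g'=\pm(x_1-\frac12)^m$. Let $D$ be a thin smooth neighborhood of the segment, with a small closed neighborhood of $x^*=(3,0)$ removed, and let $x=(0,0)$. The upper bounds follow from Theorem \ref{Thm:Main}.

Let $T_j$ be the time at which the first coordinate hits $j$. Up to $T_1\wedge\tau$ the two coordinates agree with independent one-dimensional diffusions, and we compute with these. For $s>0$ define $\phi_s$ by
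$$\phi_s(0)=0\ ,\qquad\ve^2\phi_s'=g'+\sqrt{g'^2+2s\ve^2}\ .$$
Then $(\frac{\ve^2}2\partial^2-g'\partial)e^{\phi_s}=(s+\frac{\ve^2}2\phi_s'')e^{\phi_s}$, and $\frac{\ve^2}2|\phi_s''|\le K:=\sup|g''|$. Optional stopping gives, for $s>K$,
$$\PP(T_1\le t)\le e^{(s+K)t-\phi_s(1)}\ ,\qquad\E[e^{-(s-K)T_1};T_1<T_{-1}]\ge(1-e^{\phi_s(-1)})e^{-\phi_s(1)}\ .$$
For fixed $s$ we have $\phi_s'\ge c$, so $1-e^{\phi_s(-1)}\ge c$.

The law of the second coordinate divided by $\ve$ does not depend on $\ve$. So this coordinate stays in $[-\ve,\ve]$ up to time $t$ with probability at least $ce^{-\lambda t}$, for a fixed $\lambda>0$. From $\{1\}\times[-\ve,\ve]$ the process follows the axis to $\Gamma$ with probability tending to one. With $s'=K+\lambda$, we conclude that $h(x)\ge ce^{-\phi_{s'}(1)}$. Since $\zeta\ge T_1$, for each fixed $s>s'$,
$$\Q_x(\zeta\le t)\le Ce^{(s+K)t-\phi_s(1)+\phi_{s'}(1)}\le Ce^{(s+K)t-(s-s')\Xi}\ ,\qquad\Xi=\int_0^1\frac{du}{\sqrt{g'(u)^2+2s\ve^2}}\ .$$
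As $\Xi\to\infty$, it follows that $\liminf\E^{\Q}_x\zeta/\Xi\ge(s-s')/(s+K)$. In case (ii), $\Xi\asymp\ve^{-1+1/m}$. In case (i), $\Xi\sim(2k/\gamma_3)L$ for every fixed $s$, and we let $s\to\infty$. $\square$

\medskip

In these examples the unconditioned process falls off the ridge $\{x_2=0\}$ in a time of order $L/\gamma_1$. So the polynomial delay in (ii) is caused by the conditioning alone. Example (i) shows that, once the minimizer is unlikely, the constant in front of $L$ cannot be bounded in terms of $k$ and $\gamma_1$.

We finish by returning to the whole space and to the model \eqref{Eq:SGD}.

\begin{corollary}\label{Cor:SGD}
Let $n\ge2$. Let $F$ be a Morse function that tends to $+\infty$ at infinity, with $|\nabla F|$ bounded below outside a compact set. Suppose that it has $k\ge1$ critical points that are not local minimizers, and that all Hessian eigenvalues at these points are at least $\gamma_3$ in absolute value. Let $\cN_1,\cN_2,\dots$ be small disjoint closed balls about the local minimizers. Let $T^\ve$ and $\tau^\beta$ be the times at which the solutions of \eqref{Eq:SDE} and \eqref{Eq:SGD} first enter their union. For every starting point $x$ outside the balls and \emph{every} $j$,
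$$\limsup_{\ve\to0}\frac{\E_x[T^\ve\mid Y_{T^\ve}\in\cN_j]}{\ln(\ve^{-1})}\le\frac{2k}{\gamma_3}\ ,\qquad\limsup_{\beta\to0}\frac{\E_x[\tau^\beta\mid X_{\tau^\beta}\in\cN_j]}{\beta^{-1}\ln(\beta^{-1})}\le\frac k{\gamma_3}\ .$$
\end{corollary}

\textit{Proof.} Let $\Omega=\{Y_{T^\ve}\in\cN_j\}$. There is a path from $x$ into $\cN_j$ that avoids the other balls. The Freidlin--Wentzell lower bound \cite{FW} therefore gives $\PP_x(\Omega)\ge e^{-C_3/\ve^2}$. For a large level $\bar F$, let $\Omega'$ be the event that $F(Y_t)$ reaches $\bar F$ before $T^\ve$.

The proof of Lemma \ref{Lm:Lyapunov} applies to the whole complement of the balls, because $|\nabla F|$ is bounded below there away from the saddles. The resulting supermartingale gives
$$\PP_x(\Omega')\le e^{-\alpha(\bar F-F(x)-1)/\ve^2}\ ,\qquad\PP_x(T^\ve>t)\le e^{C/\ve^2-\alpha t/8}\ .$$
In particular $\E_x(T^\ve)^2\le C\ve^{-4}$. By the Cauchy--Schwarz inequality, $\E_x[T^\ve;\Omega']/\PP_x(\Omega)\to0$ if $\bar F$ is large enough.

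Now take $D=\{F<\bar F\}\setminus\bigcup_i\cN_i$, which is smooth and connected for large $\bar F$, and $\Gamma=\partial\cN_j$. Then $\Omega\setminus\Omega'=\{\zeta\le\tau\}$, so $\E_x[T^\ve;\Omega\setminus\Omega']\le M_\ve\PP_x(\Omega)$. Theorem \ref{Thm:Main}(i) gives the first bound. The second follows because $X_t$ has the law of $Y_{\beta t}$ with $\ve=\sqrt\beta$. $\square$

\end{document}
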